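# A Short Proof of the Regret Bound for Latent Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a hidden Markov chain drives the contexts and rewards of a bandit problem, linear Thompson sampling can be run on the posterior belief over the hidden state. Nelson et al. [2022] bound the expected regret of this algorithm by an explicit multiple of $\sqrt T$ plus $O(T^{2/5})$, for rewards of finite variance. We give a short, self-contained proof, based on one summation by parts and Hölder's inequality. It shows that the $\sqrt T$ term can be deleted. Two loosely worded hypotheses of the original, on exploration and on a limiting density, have to be made precise. We state the readings we use, and show that a weaker reading of the first makes the bound false.

## 1 INTRODUCTION

In tutoring, mineral exploration and recommendation, the value of an action often depends on a changing state that is seen only through noisy side information. Nelson et al. [2022] model this with a hidden Markov model (HMM). Their algorithm, Latent Linear Thompson Sampling (L²TS), uses the belief over the state as the feature vector of a linear bandit. Their main result (their Theorem 2) bounds its regret when the HMM is known. A proof has to deal with three difficulties:

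- Beliefs are correlated across time.
- Rewards may have only two moments.
- Past rewards carry information about the current state, so the chosen action is correlated with the regression noise.

Our main observation is that the sampling distribution of L²TS moves by only $O(t^{-1/2})$ in Hellinger distance at round $t$. A summation by parts then turns the accumulated noise into a martingale plus a remainder of the same order.

**Contributions.** (i) We bound the reward estimation error using four short lemmas (Theorem 1). (ii) We deduce the regret bound of Nelson et al., and remove its leading term (Theorem 2). (iii) We show that our exploration condition can be met, and that it cannot be replaced by its average over reward histories (Section 6).

## 2 RELATED WORK

**Latent Bandits.** The closest subsequent work is Li and Stoltz [2026]. They identify the third difficulty above, and distinguish regret in actual rewards from regret computed with beliefs. They read Nelson et al. as assuming rewards linear in the beliefs, and give a simple analysis of LinUCB for that model. With sub-Gaussian noise it yields regret $\tilde O(T^{3/4})$, or $\tilde O(\sqrt T)$ for known beliefs. For rewards that depend on the state itself, they update the estimates in stages and obtain $\tilde O(T^{7/8})$. Their results allow an unknown HMM, but do not give the Thompson sampling bound considered here.

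**Markovian Noise.** The summation by parts in Lemma 4 is the Poisson equation method of stochastic approximation and adaptive MCMC [Benveniste et al., 1990, Andrieu and Moulines, 2006]. Lemma 1 is the filter stability argument of Boyen and Koller [1998], which Nelson et al. also use. The entropy contraction behind it, and the method by which we reprove it, go back to Cohen et al. [1993].

**Linear Bandits.** Combining a linearly growing design matrix with a margin condition is standard for independent contexts [Goldenshluger and Zeevi, 2013, Bastani et al., 2021]. It is also known that underestimating the noise can cause polynomial regret [Honda and Takemura, 2014, Fan and Glynn, 2021]. Our counterexample uses that mechanism.

## 3 PROBLEM SETTING

A stationary ergodic Markov chain $(z_t)_{t\ge0}$ on $\{1,\dots,Z\}$ has column-stochastic transition matrix $\Phi$ and minimal mixing rate
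$$\gamma=\min_{z',z''}\sum_z\min(\Phi_{z,z'},\Phi_{z,z''}).$$
At round $t\ge1$ the agent sees a context $x_t\sim p(\cdot\mid z_t)$, selects an action $a_t$ out of $K\ge2$, and receives $r_t\sim p(\cdot\mid z_t,a_t)$. The unknown mean rewards are $\mu^a_z=\mathbb E[r\mid z,a]$, and $\mu=(\mu^a)_a$. The HMM is known, so the agent can compute the belief vector $p_t=\mathbb P(z_t=\cdot\mid x_{1:t})$, starting from the equilibrium distribution $p_0$.

For parameters $\nu=(\nu^a)_a$, let $a(p,\nu)=\arg\max_a p^\top\nu^a$, with a fixed rule for ties. The optimal action is $a_t^\star=a(p_t,\mu)$. The regret is the loss in expected rewards,
$$\mathcal R(T)=\sum_{t\le T}\mathbb E\big[\mu^{a_t^\star}_{z_t}-\mu^{a_t}_{z_t}\big].$$
The gap $g(p)$ is the difference between the two largest values of $p^\top\mu^a$, and $g_t=g(p_t)$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letter $C$ denotes constants that may depend on the problem and on the constants in the hypotheses, but not on time.

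## 4 THE LATENT LINEAR BANDIT ALGORITHM

Fix $\lambda>0$. With known beliefs and unit likelihood variance, L²TS computes
$$B_t^a=\lambda I+\sum_{s<t}\mathbf 1\{a_s=a\}p_sp_s^\top,\qquad \hat\mu_t^a=(B_t^a)^{-1}\sum_{s<t}\mathbf 1\{a_s=a\}p_sr_s .$$
It then draws
$$\nu_t\sim Q_t:=\bigotimes_a\mathcal N\big(\hat\mu_t^a,(B_t^a)^{-1}\big)$$
and plays $a_t=a(p_t,\nu_t)$. The probability that this policy assigns to the optimal action is
$$\pi_t=Q_t\{\nu:a(p_t,\nu)=a_t^\star\}.$$

## 5 THEORETICAL ANALYSIS

We state the original bound and its conditions, then bound the estimation error (Theorem 1) and the regret (Theorem 2).

### 5.1 THE BOUND AND ITS CONDITIONS

For $a\ne b$, let $\Delta_{a,b}=|\mu^a-\mu^b|>0$ and $\Delta_{\rm worst}=\max\Delta_{a,b}$. Nelson et al. define the limiting density of near ties,
$$\rho_{a,b}=\lim_{t\to\infty}\lim_{\epsilon\downarrow0}\frac1\epsilon\,\mathbb P\big(a_t^\star=a,\ p_t^\top(\mu^a-\mu^b)<\epsilon\Delta_{a,b}\big).\tag{1}$$
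Their bound is
$$\mathcal R(T)\le\frac{8Z^3}{\pi_{\min}^2}\sqrt{\Delta_{\rm likely}\Delta_{\rm worst}T}+O(T^{2/5}),\tag{2}$$
where
$$\Delta_{\rm likely}=\frac{2Z}{\lambda_{\min}^2}\Big(\sigma_{\rm eq}^2+\frac{4u_\mu^2}{\gamma}(1+\log\zeta)\Big)\sum_{a\ne b}\frac{\rho_{a,b}}{\Delta_{a,b}}.$$
Here $\sigma_{\rm eq}^2=\max_a\sum_zp_0(z)\mathrm{Var}[r\mid z,a]$, $u_\mu>\max_a|\mu^a|_1$, and $\zeta$ is a constant determined by $\Phi$ whose value we will not need. The quantities $\lambda_{\min}$ and $\pi_{\min}$ are defined below.

The first two conditions are needed for the coefficient in (2) to be finite.

**(A1)** $\gamma>0$, and all reward variances are finite.

**(A2)** The limiting eigenvalue $\lambda_{\min}$ is positive. We define it as the lower limit, as $T\to\infty$, of the least eigenvalue of the $K$ matrices $T^{-1}\sum_{t\le T}\mathbb E[\mathbf 1\{a_t^\star=a\}p_tp_t^\top]$.

**Exploration.** Nelson et al. assume that the optimal action is selected with probability at least $\pi_{\min}>0$. We read this as a condition on the policy, $\pi_t\ge\pi_{\min}$. If the probability is instead averaged over reward histories, (2) is false (Proposition 1). Requiring $\pi_t\ge\pi_{\min}$ after every history is very demanding for a Gaussian sampler, so we assume less. Let $N_t=\#\{s\le t:\pi_s<\pi_{\min}\}$.

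**(A3)** For every $\eta>0$, $\mathbb P(N_t>\eta t)=O(1/t)$.

**Near ties.** To control the probability of a small gap, $\rho_{a,b}$ has to act as a density at all large times. We express this as follows.

**(D)** $\mathbb P(g_t\le\epsilon)\le C(\epsilon+1/t)$ for all $t\ge1$ and $\epsilon>0$.

For finite $\rho_{a,b}$, a union bound gives (D) if the inner limit in (1) is uniform over large $t$. Condition (D) also holds if $\rho_{a,b}$ is understood as the density under the limiting law of $p_t$ (Appendix B). Most of our argument uses only a weaker condition, that ties have no mass in the limit:

**(T)** $\lim_{\epsilon\downarrow0}\limsup_{t\to\infty}\mathbb P(g_t\le\epsilon)=0$.

### 5.2 REWARD ESTIMATION ERROR

Let $d_t=\max_a|\nu_t^a-\mu^a|$ be the error of the sampled parameters.

**Theorem 1.** *Assume (A1)–(A3) and (T). There is $\kappa>0$ such that the events $G_t=\{B_t^a\succeq\kappa tI\text{ for all }a\}$ satisfy*
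$$\mathbb P(G_t^c)\le C/t,\qquad \|d_t\mathbf 1_{G_t}\|_{3/2}\le C/\sqrt t .$$

*Proof (Outline).* The filter forgets its initial condition (Lemma 1), so the design matrices grow linearly (Lemma 2). One observation therefore changes $Q_t$ very little (Lemma 3), and summation by parts bounds the accumulated noise by $C\sqrt t$ (Lemma 4). The full proof is in Appendix A. □

### 5.3 REGRET BOUND

**Theorem 2.** *Assume (A1)–(A3).*

1. *Under (T), $\mathcal R(T)\le o(\sqrt T)$.*
2. *Under (D), $\mathcal R(T)\le CT^{2/5}$.*

*In particular, (2) holds under (D). When $\Delta_{\rm likely}>0$, it holds under (T) alone.*

*Proof (Outline).* The sample $\nu_t$ can choose wrongly at a belief $p$ only if $g(p)\le2d_t$. Hölder's inequality and Lemma 4 convert the probability of this event into a regret bound. The full proof is in Appendix B. □

**Comparison with the original argument.** As outlined in their main text, Nelson et al. control the two factors of $\hat\mu_t^a$ separately and then bound their product. They next bound the probability of a suboptimal Thompson sample, integrate it over contexts, and optimize a time-dependent failure probability to balance likely against worst-case regret. Here a single moment bound and Hölder's inequality replace those last three steps. No balancing takes place, which is why the $\sqrt T$ term disappears.

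If rewards are linear in the beliefs with martingale noise of bounded variance, as in the reading of Li and Stoltz [2026], the proof is shorter still. The terms involving $\xi_t$ below are then absent, and Lemmas 3 and 4 can be omitted.

## 6 EXAMPLES

The following results explain our form of the exploration condition. They are proved in Appendix C and are not used for Theorems 1 and 2.

**Proposition 1.** *There is a problem satisfying (A1), (A2) and (D), with every $\rho_{a,b}=0$, in which $\mathbb P(a_t=a_t^\star\mid x_{1:T})$ is bounded below by a positive constant over all $t\le T$ and all contexts, yet $\mathcal R(T)\ge T^{3/4}$ for all large $T$.*

**Proposition 2.** *Suppose that the latent states are independent, (A2) and (T) hold, and $|r_t|\le b$ with $b^2<1/(2K(Z+2))$. Then (A3) holds with $\pi_{\min}=2^{-K}$.*

Proposition 2 includes problems with $\Delta_{\rm likely}>0$. For instance, take $p_t=(x_t,1-x_t)$ with $x_t$ uniform on $[0,1]$, let one action pay $\pm b$ according to the state, and let the other pay zero.

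## 7 CONCLUSION & DISCUSSION

The regret bound for L²TS follows from filter forgetting and the slow movement of the sampling distribution. The proof keeps the original algorithm, state-dependent rewards of finite variance, and regret in actual rewards.

As with the remainder in (2), our constants depend on the problem and are not made explicit. If (1) is read as a bare iterated limit with no uniformity, we establish (2) only when (T) holds and $\Delta_{\rm likely}>0$. We also do not reprove the estimation theorem of Nelson et al. for arbitrary algorithms, since our Theorem 1 is specific to L²TS.

## A DERIVATION OF THEOREM 1

Let $\mathcal F_t=\sigma(z_{0:t},x_{1:t},\nu_{1:t},r_{1:t})$, and let $\mathcal H$ be generated by all states and contexts. Since actions do not affect the HMM, we have two facts:

- Given $\mathcal F_t$, the future states and contexts form the HMM started at $z_t$, and $\nu_{t+1}\sim Q_{t+1}$ is independent of them.
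- $\mathbb E[r_t^2\mid\mathcal H]\le C$.

Let $p_{s,k}$ be the law of $z_{s+k}$ given $\mathcal F_s$ and $x_{s+1:s+k}$. This is the filter restarted at time $s$ from the unit vector $e_{z_s}$. Put $\delta_{s,k}=|p_{s,k}-p_{s+k}|_1$ and $\beta=(1-\gamma)^{1/6}<1$.

**Lemma 1.** $\|\delta_{s,k}\|_6\le C\beta^k$.

*Proof.* For probability vectors $q,q'$ and $c\ge1$, let $H_c(q,q')=\sum_z(q_z-cq'_z)_+$. The negative part of $q-cq'$ has at least the mass of its positive part. Hence $q-cq'\le H_c(q,q')(w-w')$ coordinatewise, for some probability vectors $w,w'$. The definition of $\gamma$ and convexity give $H_1(\Phi w,\Phi w')\le1-\gamma$. Thus $\Phi$ contracts every $H_c$ by the factor $1-\gamma$. Coordinatewise integration shows that
$$\mathrm{KL}(q\|q')=\int_1^\infty\big(c^{-1}H_c(q,q')+c^{-2}H_c(q',q)\big)\,dc,$$
so $\Phi$ contracts KL by the same factor.

Both filters advance by applying $\Phi$ and then conditioning on the next context. That context is drawn from the predictive law of the restarted filter. By the chain rule for KL, the conditioning step therefore does not increase the expected divergence. It follows that
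$$\mathbb E\,\mathrm{KL}(p_{s,k}\|p_{s+k})\le(1-\gamma)^k\,\mathbb E[-\log p_s(z_s)]\le(1-\gamma)^k\log Z .$$
Finally, $\delta_{s,k}\le2$ and Pinsker's inequality give $\delta_{s,k}^6\le32\,\mathrm{KL}(p_{s,k}\|p_{s+k})$. □

**Lemma 2.** *With $\kappa=\pi_{\min}\lambda_{\min}/16$, we have $\mathbb P(G_t^c)\le C/t$.*

*Proof.* By (T), choose $\epsilon>0$ with $\limsup_t\mathbb P(g_t\le\epsilon)<\lambda_{\min}/2$. Fix $a$ and set
$$F(p)=\min\Big\{1,\ \epsilon^{-1}\min_{b\ne a}\big(p^\top(\mu^a-\mu^b)\big)_+\Big\}\,pp^\top .$$
This function is Lipschitz, satisfies $0\preceq F\preceq I$, and vanishes unless $a$ is optimal. It equals $pp^\top$ when $a$ is optimal with gap above $\epsilon$. So (A2) gives $\sum_{s\le t}\mathbb EF(p_s)\succeq\frac12\lambda_{\min}tI$ for large $t$. Moreover,
$$B_{t+1}^a\succeq\sum_{s\le t}\pi_sF(p_s)+\sum_{s\le t}\big(\mathbf 1\{a_s=a_s^\star\}-\pi_s\big)F(p_s).\tag{3}$$
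The first sum is at least $\pi_{\min}\sum_{s\le t}F(p_s)-N_tI$. The second is a martingale with bounded increments, so its entries have variance $O(t)$.

The entries of $\sum_{s\le t}F(p_s)$ also have variance $O(t)$. To see this, take an entry $f$ of $F$ and a lag $\ell$, and put $k=\lfloor\ell/2\rfloor$ and $u=s+\ell-k$. By Lemma 1, replacing $f(p_{s+\ell})$ by $f(p_{u,k})$ costs at most $C\beta^k$ in $L^1$. The conditional mean of $f(p_{u,k})$ given $\mathcal F_u$ is a bounded function of $z_u$. Given $\mathcal F_s$, the law of $z_u$ is within $(1-\gamma)^k$ of equilibrium in total variation. Hence $|\mathrm{Cov}(f(p_s),f(p_{s+\ell}))|\le C\beta^k$, which is summable in $\ell$.

Now apply Chebyshev's inequality and (A3). With probability $1-O(1/t)$, the martingale, the centered sum $\pi_{\min}\sum_s(F(p_s)-\mathbb EF(p_s))$ and $N_tI$ all have operator norm at most $\pi_{\min}\lambda_{\min}t/8$. For large $t$ this gives $B_{t+1}^a\succeq2\kappa tI\succeq\kappa(t+1)I$. A union bound over $a$ completes the proof. □

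Identify $Q_t$ with its density, and define the Hellinger distance $h_t$ by $h_t^2=\int(\sqrt{Q_{t+1}}-\sqrt{Q_t})^2$. Recall that $h_t^2\le\min\{2,\mathrm{KL}(Q_t\|Q_{t+1})\}$.

**Lemma 3.** *We have $\|h_t\|_2\le C/\sqrt t$. For every $\mathcal H$-measurable $W$, we have $\|Wh_t\|_{3/2}\le C\|W\|_6/\sqrt t$.*

*Proof.* Only the factor $a=a_t$ of $Q_t$ changes. Put $w=p_t^\top(B_t^a)^{-1}p_t$ and $y=r_t-p_t^\top\hat\mu_t^a$. Then $\hat\mu_{t+1}^a-\hat\mu_t^a=(B_{t+1}^a)^{-1}p_ty$, and the formula for the divergence of two Gaussians gives
$$2\,\mathrm{KL}(Q_t\|Q_{t+1})=w-\log(1+w)+\frac{wy^2}{1+w}\le w(1+y^2).$$
On $G_t$ we have $w\le1/(\kappa t)$ and $|y|\le|r_t|+(\kappa t)^{-1}\sum_{s<t}|r_s|$. Therefore $\mathbb E[h_t^2\mathbf 1_{G_t}\mid\mathcal H]\le C/t$, which bounds the contribution of $G_t$ to both norms. On $G_t^c$, use $h_t\le\sqrt2$, Lemma 2, and Hölder's inequality in the form $\|W\mathbf 1_{G_t^c}\|_{3/2}\le\|W\|_6\,\mathbb P(G_t^c)^{1/2}$. □

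The next lemma controls the dependence between the actions and the belief error $\xi_t=e_{z_t}-p_t$.

**Lemma 4.** *Let $v(p,\nu)\in\mathbb R^Z$ be bounded and measurable, and let $Y_s=v(p_s,\nu_s)^\top\xi_s$. Then*
$$\Big\|\sum_{s\le t}Y_s\Big\|_{3/2}\le C\sqrt t,\qquad \Big|\mathbb E\sum_{s\le t}Y_s\Big|\le C+C\sum_{s\le t}s^{-1/2}\sup_{u\ge s}\|v(p_u,\nu_s)\|_3 .$$

*Proof.* For fixed $\nu$, define
$$U_s(\nu)=\sum_{k\ge1}\mathbb E\big[v(p_{s+k},\nu)^\top\xi_{s+k}\mid\mathcal F_s\big],\qquad W_s=\sum_{k\ge1}\mathbb E[\delta_{s,k}\mid\mathcal F_s].$$
Both depend on the past only through $(z_s,p_s)$, and $\|W_s\|_6\le C$ by Lemma 1. Conditioning further on $x_{s+1:s+k}$ replaces $\xi_{s+k}$ by $p_{s,k}-p_{s+k}$. Thus the first series converges absolutely, and
$$|U_s(\nu)|\le\sum_{k\ge1}\mathbb E\big[|v(p_{s+k},\nu)|\,\delta_{s,k}\mid\mathcal F_s\big]\le CW_s.\tag{4}$$

Write $QU=\int U\,dQ$. The tower property gives
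$$U_{s-1}(\nu)=\mathbb E[v(p_s,\nu)^\top\xi_s+U_s(\nu)\mid\mathcal F_{s-1}].$$
Integrating against the $\mathcal F_{s-1}$-measurable law $Q_s$ shows that $D_s=Y_s+Q_sU_s-Q_sU_{s-1}$ is a martingale difference. By (4), $\|D_s\|_2\le C$. Summation by parts gives
$$\sum_{s\le t}Y_s=\sum_{s\le t}D_s+\big(Q_1U_0-Q_{t+1}U_t\big)+\sum_{s\le t}(Q_{s+1}-Q_s)U_s.\tag{5}$$
The first term has mean zero and $L^2$ norm at most $C\sqrt t$. The second has $L^2$ norm at most $C$. For the third, factor the difference of densities as a difference of squares and apply Cauchy–Schwarz:
$$|(Q_{s+1}-Q_s)U_s|\le h_s\Big(\sqrt{Q_s(U_s^2)}+\sqrt{Q_{s+1}(U_s^2)}\Big)\le Ch_sW_s.\tag{6}$$
By Lemma 3, this has $L^{3/2}$ norm at most $C/\sqrt s$. Summing over $s$ proves the first claim.

For the second claim, let $j\in\{s,s+1\}$. Given $\mathcal F_{j-1}$, the sample $\nu_j$ is independent of all states and contexts. Hence (4), Jensen's inequality and Hölder's inequality give
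$$\big(\mathbb E\,Q_j(U_s^2)\big)^{1/2}=\|U_s(\nu_j)\|_2\le\sum_{k\ge1}\|v(p_{s+k},\nu_j)\|_3\,\|\delta_{s,k}\|_6\le C\sup_{u\ge j}\|v(p_u,\nu_j)\|_3 .$$
Take expectations in (5), and apply Cauchy–Schwarz to the middle expression of (6), using $\|h_s\|_2\le C/\sqrt s$. The term with $j=t+1$ is absorbed in the constant. □

*Proof of Theorem 1.* The first assertion is Lemma 2. For the second, write
$$B_t^a(\hat\mu_t^a-\mu^a)=-\lambda\mu^a+\sum_{s<t}\mathbf 1\{a_s=a\}\,p_s(r_s-\mu^a_{z_s})+\sum_{s<t}\mathbf 1\{a_s=a\}\,p_s(\mu^a)^\top\xi_s .$$
The first sum is a martingale with $L^2$ norm at most $C\sqrt t$. Coordinate $z$ of the second sum is covered by Lemma 4, with $v(p,\nu)=\mathbf 1\{a(p,\nu)=a\}\,p(z)\mu^a$. Thus $\|(\hat\mu_t^a-\mu^a)\mathbf 1_{G_t}\|_{3/2}\le C/\sqrt t$. Finally, on the event $G_t\in\mathcal F_{t-1}$,
$$\mathbb E[|\nu_t^a-\hat\mu_t^a|^2\mid\mathcal F_{t-1}]=\operatorname{tr}\big((B_t^a)^{-1}\big)\le Z/(\kappa t).$$
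Add the two errors and sum over $a$. □

## B DERIVATION OF THEOREM 2

Take $v(p,\nu)=\mu^{a(p,\mu)}-\mu^{a(p,\nu)}$. Since $e_{z_t}=p_t+\xi_t$,
$$\mathcal R(T)=\sum_{t\le T}\mathbb E\big[v(p_t,\nu_t)^\top p_t\big]+\mathbb E\sum_{t\le T}v(p_t,\nu_t)^\top\xi_t.\tag{7}$$
The action $a(p,\nu_t)$ maximizes the sampled score, so $0\le v(p,\nu_t)^\top p\le2d_t$ for every belief $p$. In particular, $v(p,\nu_t)\ne0$ implies $g(p)\le2d_t$. Theorem 1 and Markov's inequality give, for every $\epsilon>0$,
$$m_t:=\sup_{u\ge t}\mathbb P\big(v(p_u,\nu_t)\ne0\big)\le\sup_{u\ge t}\mathbb P(g_u\le\epsilon)+C(\epsilon\sqrt t)^{-3/2}+C/t.\tag{8}$$

By Hölder's inequality, term $t$ of the first sum in (7) is at most $2\|d_t\mathbf 1_{G_t}\|_{3/2}\,m_t^{1/3}+C/t$. Lemma 4 bounds the second sum, because $\sup_{u\ge t}\|v(p_u,\nu_t)\|_3\le Cm_t^{1/3}$. Therefore
$$\mathcal R(T)\le C\sum_{t\le T}\big(t^{-1/2}m_t^{1/3}+t^{-1}\big).$$

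Under (T), letting $t\to\infty$ and then $\epsilon\downarrow0$ in (8) gives $m_t\to0$. The sum is then $o(\sqrt T)$, which implies (2) when $\Delta_{\rm likely}>0$.

Under (D), the choice $\epsilon=t^{-3/10}$ gives $m_t\le Ct^{-3/10}$. The sum is then at most $C\sum_{t\le T}t^{-3/5}\le CT^{2/5}$, which implies (2) for every $\Delta_{\rm likely}\ge0$. □

**Remark (density under the limiting law).** Extend the HMM to negative times, and let $\bar p_t=\mathbb P(z_t=\cdot\mid x_{-\infty:t})$. This sequence is stationary. The proof of Lemma 1 compares both $p_t$ and $\bar p_t$ with $p_{0,t}$, so $\mathbb E|p_t-\bar p_t|_1\le C\beta^t$. In particular, $\bar p_t$ has the limiting law of $p_t$. If the inner limit in (1) is finite under that law, then $\mathbb P(g(\bar p_t)\le\epsilon)\le C\epsilon$. Since $g$ is Lipschitz, $\mathbb P(g_t\le\epsilon)\le C(\epsilon+1/t)+Ct\beta^t$, which gives (D).

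## C DETAILS OF THE EXAMPLES

### C.1 PROOF OF PROPOSITION 1

Let $Z=K=2$ and $\lambda=1$, with independent uniform states. For $x\in\{1,2,3,4\}$, set $p(x\mid1)=x/10$ and $p(x\mid2)=(5-x)/10$. Contexts are uniform, and context $x$ gives the belief $q_x=(x/5,1-x/5)$. Action 2 pays zero. Action 1 pays $\mathcal N(\mu_z^1,400)$, with $\mu^1=(1,-1)$.

Every gap is at least $1/5$, and each action is optimal at two linearly independent beliefs. So (A1), (A2) and (D) hold, and $\rho_{a,b}=0$.

*Averaged exploration.* Generate the rewards of action 1 from four independent i.i.d. lists, one per context, drawn independently of the contexts. List $x$ has mean $q_x^\top\mu^1$ and a positive density. Let $E$ be the event that every running average of every list is within $\eta=1/500$ of its mean.

We have $\mathbb P(E)>0$. Indeed, by the strong law there is $L$ such that, with positive probability, the centered partial sums of a list satisfy $|S_n|\le L+\eta n$ for all $n$. Require the first $\lceil2L/\eta\rceil$ entries to be within $\eta/2$ of the mean, and apply this fact to the remaining entries.

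Let $n_x$ count earlier plays of action 1 in context $x$, so that $B:=B_t^1=I+\sum_xn_xq_xq_x^\top$. In dimension two the adjugate is linear and $\operatorname{adj}(q_xq_x^\top)q_x=0$. Also $|\det(q_x,q_y)|\ge1/5$ for $x\ne y$. Hence
$$|\operatorname{adj}(B)q_x|\le1+\sum_{y\ne x}n_y,\qquad\det B\ge\frac{n_x}{25}\Big(1+\sum_{y\ne x}n_y\Big),$$
and so $|n_xB^{-1}q_x|\le25$. On $E$, writing $w=p_t^\top B^{-1}p_t$, we obtain
$$|p_t^\top(\hat\mu_t^1-\mu^1)|\le100\eta+|p_t^\top B^{-1}\mu^1|\le\tfrac15+\sqrt{2w}.$$
Since $\hat\mu_t^2=0$, the sampled advantage of the optimal action is Gaussian with mean at least $-\sqrt{2w}$ and variance at least $w$. Therefore
$$\mathbb P(a_t=a_t^\star\mid x_{1:T})\ge\mathbb P(E)\,\mathbb P\big(\mathcal N(0,1)>\sqrt2\big)>0 .$$

*Regret.* Put $M=14\sqrt{\log(2T)}$. The event $\{a_1=1,\ r_1\le-M\}$ has probability $T^{-196/800-o(1)}$. On this event, $q_x^\top q_y\ge8/25$ gives $q_x^\top\hat\mu_2^1\le-M/7$ for every $x$.

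The sampled score difference has variance at most 2. Until action 1 is played again, each round therefore selects it with probability at most $e^{-M^2/196}=1/(2T)$. So, whatever the contexts, with conditional probability at least $1/2$ it is not played again by time $T$.

Always playing action 2 loses $1/5$ per round on average. Since the states are independent, the second sum in (7) vanishes, and the first has nonnegative integrands. Thus $\mathcal R(T)\ge T^{0.755-o(1)}$. □

### C.2 PROOF OF PROPOSITION 2

The beliefs are i.i.d. Given $(\mathcal F_{s-1},x_s,\nu_s)$, the noise $r_s-p_s^\top\mu^{a_s}$ is centered and $b$-sub-Gaussian. For such noise, Theorem 2 of Abbasi-Yadkori et al. [2011] gives the following. With probability at least $1-K/t$, for all $s\le t$ and all $a$,
$$|(B_s^a)^{1/2}(\hat\mu_s^a-\mu^a)|\le L_t:=b\sqrt{2\log t+Z\log(1+t/\lambda)}+\sqrt\lambda\max_{a'}|\mu^{a'}| .$$
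The optimal action is selected if its sampled score exceeds its true score and all other sampled scores fall below theirs. On the event above, for large $t$ and all $s\le t$, this gives
$$\pi_s\ge\mathbb P(\mathcal N(0,1)>L_t)^K\ge t^{-1/4}.$$

Fix $\eta\in(0,1)$ and use (3) at time $n=\lceil\eta t\rceil$. By the Azuma–Hoeffding inequality, outside an event of probability $O(1/t)$, the martingale has norm at most $t^{2/3}$ and $\sum_{s\le n}F(p_s)\succeq ctI$ for some $c>0$. Hence $B_{n+1}^a\succeq(ct^{3/4}-t^{2/3})I$. All estimation errors in rounds $n<s\le t$ are then $O(L_tt^{-3/8})=o(1)$.

Choose $\epsilon>0$ with $\mathbb P(g_1\le\epsilon)<\eta$. For large $t$, in each such round with $g_s>\epsilon$ the estimates rank the optimal action first, so $\pi_s\ge2^{-K}$. By Hoeffding's inequality, at most $\eta t$ rounds have $g_s\le\epsilon$, except with exponentially small probability. Thus $\mathbb P(N_t>2\eta t+1)=O(1/t)$, and (A3) follows because $\eta$ is arbitrary. □
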